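\documentclass{IEEEtran}
\usepackage{cite,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\col}{\mathbf{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ypred}{\mathbf{y_{pred}}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\svd}{\mathrm{svd}}
\newcommand{\Xoe}{X^{\mathrm{oe}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\begin{document}
\title{Asymptotically Exact Error Bounds for Data-Driven Output Predictors under Small Output Noise}
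\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study error bounds for output predictions made from Hankel data of an LTI system of known order, when the input is exact and every output entry is measured with error at most $N$. Kaviani, Markovsky, and Ossareh gave computable bounds for the raw-data and truncated-SVD predictors under signal-to-noise conditions. The first of their bounds can diverge as $N\to0$. We give closed-form bounds that never exceed theirs. If the Hankel matrix has enough columns, both new bounds are $O(N)$ for almost every noise pattern and any past horizon that covers the lag. Our main result is a bound for arbitrary predictors, obtained by linear programming and valid under a weaker signal-to-noise condition. We compare it with the smallest bound that the data allow. For small $N$ and every noise realization, the two agree up to $O(N^2)$ changes in the bound and in the noise level. For small i.i.d.\ noise with a density bounded above and below on $[-N,N]$, and a record of length $L$, $O(\log L)$ linear programs reduce the gap to $O(N^2/L)$, at the true noise level and with any prescribed confidence. The ratio of the two bounds is then $1+O(N/L)$, unless all free responses vanish after the past horizon. The constants are independent of $L$ for stable systems with bounded, uniformly exciting data.
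\end{abstract}

\begin{IEEEkeywords}
Data-driven prediction, uncertainty quantification, bounded noise, set-membership estimation, linear programming
\end{IEEEkeywords}

\section{Introduction}
A sufficiently rich record of an LTI system spans all its trajectories of a given length \cite{willems}. Future outputs can therefore be computed from a Hankel matrix of data \cite{markovsky}, a fact that underlies data-enabled predictive control \cite{coulson}. With noisy measurements, a controller that must respect constraints also needs a guaranteed bound on the prediction error. Any slack in that bound is paid for in constraint tightening.

Several bounds are known. Berberich \emph{et al.} \cite{berberich} bound the error in terms of the norm of the Hankel coefficient vector and constants of the model, and Yin \emph{et al.} \cite{yin} derive confidence regions for Gaussian noise. Our starting point is the work of Kaviani, Markovsky, and Ossareh \cite{kmo}, whose two bounds use only the noisy data, the order $n$, and the noise level $N$. One concerns the raw-data predictor and the other the truncated singular value decomposition (TSVD) predictor. As they observe, the first can grow like $1/N$ when the noise raises the rank of the regressor matrix. This is the typical situation unless the past window contains exactly $n$ output entries. More recently, Jin and Coulson \cite{jin} bounded the error in terms of the chordal distance between behaviors, for exact online data, and De Persis and Tesi \cite{depersis} treated noisy libraries of autonomous trajectories. Nguyen \cite{nguyen} and Dinh \emph{et al.} \cite{dinh} construct enclosures from noisy data for robust control. The latter use a singular value test on the outputs after projecting out the inputs, as we do.

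These works leave open how close a computable bound can come to the \emph{smallest} valid one, namely the worst error over all systems that explain the data. In the output error setting this is a nonconvex set-membership problem. For the related problem of bounding model parameters, Cerone \emph{et al.} \cite{cerone} developed convergent semidefinite relaxations. Casini \emph{et al.} \cite{casini} approximate the smallest enclosing box by a sequence of linear programs, and show tightness in special cases. Their procedure is the closest to ours in method. We know of no earlier estimate of the gap between a linear programming bound and the smallest valid prediction error bound in this setting.

We make three contributions, for systems with any number of inputs and outputs.

First, under the hypotheses of \cite{kmo}, we give closed-form bounds that are never larger than those of \cite{kmo} (Theorem~\ref{thm:closed}). With enough data columns, the new raw-data bound is $O(N)$ for almost every noise pattern, with no rank restriction (Theorem~\ref{thm:rate}).

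Second, under a weaker hypothesis, we construct from the Hankel data a decreasing sequence of polytopes that contain the true future output (Theorem~\ref{thm:valid}). Each of them bounds the error of every predictor.

Third, and this is the main result, we prove that these bounds are asymptotically exact for small noise (Theorem~\ref{thm:tight}). For arbitrary noise this holds after an $O(N^2)$ change of the noise level. For i.i.d.\ noise with a density bounded above and below, such as the uniform noise simulated in \cite{kmo}, the $k$-th bound exceeds the smallest valid one by $O(N^2(2^{-k}+1/L))$ with any prescribed confidence. Here $L$ is the record length. For stable systems with bounded, uniformly exciting data, the constants do not depend on $L$. The gap then vanishes as $k,L\to\infty$ at a \emph{fixed} small noise level.

Some of our tools are classical. These are the perturbation formula for outer inverses \cite{nashed}, the relaxation of bilinear terms over a box \cite{mccormick} together with the standard device of shrinking the box, shift-invariance arguments from subspace identification \cite{moonen}, and the use of noise samples near the boundary to shrink membership sets \cite{bai,li}. The main new step is Lemma~\ref{lem:real}. It shows that every feasible point of our relaxation is, up to a small error, a first-order perturbation of the true system within the class of causal systems of order $n$.

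Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:main} states the main results. Section~\ref{sec:analysis} discusses rates, sharpness, and cost. Section~\ref{sec:conclusion} concludes, and the proofs are collected in Section~\ref{sec:appendix}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col$ for vertical stacking, $\mathbf 1$ for a vector of ones, and $\mathbb B$ for the Euclidean unit ball. For a matrix $Z$, $\sigma_i(Z)$ is the $i$-th largest singular value, $Z^\dagger$ is the pseudoinverse, and $[Z]_i$ is a TSVD with $i$ terms. Absolute values and inequalities of arrays are entrywise.

\section{Problem Formulation}\label{sec:formulation}
The data come from an unknown system $\theta=(A,B,C,D)$,
$$
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t),
$$
with $n\ge1$ states, $m$ inputs, and $p$ outputs. Fix horizons $T_p,T_f\ge1$, and put $T=T_p+T_f$ and $\cO_k=\col(C,CA,\dots,CA^{k-1})$.

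The offline trajectory is $(u_d(t),y_d(t))$, $0\le t<L$. Let $\bu_j$ and $\by_j$ stack its inputs and outputs at the times $j,\dots,j+T-1$. With $M=L-T+1$, the Hankel matrices are
\begin{align*}
\cH_u&=[\bu_0\ \cdots\ \bu_{M-1}],\\
\cH_y&=[\by_0\ \cdots\ \by_{M-1}]=\col(Y_p,Y_f),
\end{align*}
where $Y_p$ has $pT_p$ rows. Put $\cH=\col(\cH_u,\cH_y)$ and $H_1=\col(\cH_u,Y_p)$. As in \cite{kmo}, we assume throughout that $T_p$ is at least the lag and that the data are sufficiently rich:
\begin{equation}\label{eq:standing}
\rank\cO_{T_p}=n,\qquad \rank\cH=r:=mT+n.
\end{equation}

The online trajectory $(\bu_\on,\by_\on)$ has length $T$ and its own initial state. Its output is $\by_\on=\col(\mathbf{y_{ini}},\ypred)$, where $\ypred\in\mathbb R^{pT_f}$ is to be predicted.

It is convenient to set $u_d(L)=0$. This defines one more offline window, $j=M$, whose last output sample is not measured. For $j\in\cJ:=\{0,\dots,M,\on\}$, split $\by_j=\col(\by_j^p,\by_j^f)$ after $T_p$ samples. Put $h_j=\col(\bu_j,\by_j^p)$ and $h=h_\on$. Let $x_j$ be the state at the start of window $j$, and put $\psi_j=\col(x_j,\bu_j)$ and $\Psi=[\psi_0\ \cdots\ \psi_{M-1}]$. Then
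\begin{equation}\label{eq:S}
\by_j=S\psi_j,\qquad h_j=\Gamma\psi_j.
\end{equation}
Here $S=[\cO_T\ \mathcal T_T]$, where $\mathcal T_T$ is the lower block triangular Toeplitz matrix of $D,CB,CAB,\dots$, and $\Gamma$ is injective because $\cO_{T_p}$ is. By \eqref{eq:standing}, $\Psi$ and $\cH_u$ have full row rank, $\ker H_1=\ker\cH$, and every trajectory of length $T$ lies in $\range\cH$. In particular, $\ypred=Y_fH_1^\dagger h$.

The inputs are known exactly. The measured outputs are
$$
\tilde y_d(t)=y_d(t)+e(t)\quad(t<L),\qquad \mathbf{\tilde y_{ini}}=\mathbf{y_{ini}}+\delta,
$$
where all entries of $e$ and $\delta$ lie in $[-N,N]$ for a known $N>0$. A tilde marks an array built from measurements. The matrix $\Delta=\col(\Delta_1,\Delta_2)=\tilde\cH_y-\cH_y$ is partitioned like $\cH_y$. Counting entries gives
\begin{gather*}
\|\delta\|\le\eps_0:=\sqrt{pT_p}\,N,\qquad
\|\Delta_1\|_F\le\eps_1:=\sqrt{pT_pM}\,N,\\
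\|\Delta_2\|_F\le\eps_2:=\sqrt{pT_fM}\,N.
\end{gather*}
With $[\tilde\cH]_r=\col(\hat H_1,\hat Y_f)$, the raw-data and TSVD predictions are
$$
\mathbf{\tilde y_{pred}}=\tilde Y_f\tilde H_1^\dagger\tilde h,\qquad
\mathbf{\hat y_{pred}}=\hat Y_f\hat H_1^\dagger\tilde h.
$$

To state the bounds of \cite{kmo}, put
\begin{align*}
F&=\|\tilde Y_f\|_F+\eps_2,& \chi&=\|\tilde h\|+\eps_0,\\
\tilde d&=\sigma_r(\tilde H_1)-\eps_1,& \hat d&=\sigma_r(\hat H_1)-\eps_1.
\end{align*}
If $\tilde d>0$, then \cite[Theorem 1]{kmo} bounds $\|\mathbf{\tilde y_{pred}}-\ypred\|$ by
\begin{align}
b_\raw^{\rm old}={}&\sqrt2\max\{\tilde d^{-2},\|\tilde H_1^\dagger\|^2\}\eps_1F\chi\nonumber\\
&+\eps_0F\|\tilde H_1^\dagger\|_F+\eps_2\|\tilde H_1^\dagger\tilde h\|.\label{eq:old1}
\end{align}
If $\hat d>0$, then \cite[Theorem 2]{kmo} bounds $\|\mathbf{\hat y_{pred}}-\ypred\|$ by
\begin{align}
b_\svd^{\rm old}={}&\sqrt2\,\hat d^{-2}(\|\hat H_1-\tilde H_1\|_F+\eps_1)F\chi+\eps_0\|\hat Y_f\hat H_1^\dagger\|_F\nonumber\\
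&+\chi\|\hat H_1^\dagger\|_F(\|\hat Y_f-\tilde Y_f\|_F+\eps_2).\label{eq:old2}
\end{align}

We now define the benchmark for all such bounds. An \emph{explanation at level $N'$} is a system with $n$ states, together with offline and online initial states, that satisfies \eqref{eq:standing} under the given inputs and reproduces every measured output entry to within $N'$. Let $\cY(N')$ be the set of future online outputs of all explanations at level $N'$. Fix $q\in\{2,\infty\}$. For a prediction $z\in\mathbb R^{pT_f}$, define
\begin{equation}\label{eq:Estar}
E^*(z,N')=\sup_{y\in\cY(N')}\|z-y\|_q.
\end{equation}
Any explanation at level $N$ could be the true system. So a bound on $\|z-\ypred\|_q$ that is computed from the data, $n$, and $N$, and is guaranteed under the above assumptions, is at least $E^*(z,N)$. Our aim is a computable bound that provably approaches this value.

\section{Main Results}\label{sec:main}

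\subsection{Preliminaries}
The pseudoinverse is discontinuous where the rank changes, which is the source of the divergence of \eqref{eq:old1}. We use generalized inverses of fixed rank instead. Call $X=[X_u\ X_y]\in\mathbb R^{M\times(mT+pT_p)}$, where $X_y$ has $pT_p$ columns, \emph{admissible} if
$$
\rank X=r,\qquad X\tilde H_1X=X,\qquad \eps_1\|X_y\|<1.
$$
These conditions involve measured data only. Each admissible $X$ singles out an exact predictor for the true system.

\begin{lemma}\label{lem:theta}
If $X$ is admissible, there is a matrix $\Theta=[\Theta_u\ K]$, with $K\in\mathbb R^{pT\times pT_p}$, such that $\by=\Theta\,\col(\bu,\by^p)$ for every trajectory $(\bu,\by)$ of length $T$, and
\begin{align}
\Theta&=\Theta\tilde H_1X,\label{eq:th1}\\
K&=\tilde\cH_yX_y+(K\Delta_1-\Delta)X_y.\label{eq:th2}
\end{align}
\end{lemma}
\begin{proof}
Given in Section~\ref{pf:theta}.
\end{proof}

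Put $\Pi=I-\cH_u^\dagger\cH_u$ and $s=\sigma_n(\tilde Y_p\Pi)$. Define $\Xoe$ by
$$
\Xoe_y=[\tilde Y_p\Pi]_n^\dagger,\qquad
\Xoe_u=(I-\Xoe_y\tilde Y_p)\cH_u^\dagger.
$$

\begin{lemma}\label{lem:X}
We have $s\ge\sigma_r(\tilde H_1)\ge\sigma_r(\hat H_1)$. The matrix $[\tilde H_1]_r^\dagger$ is admissible if $\tilde d>0$, the matrix $\hat H_1^\dagger$ is admissible if $\hat d>0$, and $\Xoe$ is admissible if $s>\eps_1$. Moreover, $\hat Y_f\hat H_1^\dagger=\tilde Y_f\hat H_1^\dagger$.
\end{lemma}
\begin{proof}
Given in Section~\ref{pf:X}.
\end{proof}

In particular, either hypothesis of \cite{kmo} implies $s>\eps_1$.

\subsection{Closed-form upper bounds}
For admissible $X$ and $g\in\mathbb R^M$, define
\begin{align*}
\kappa(X)&=\frac{\|\tilde Y_fX_y\|+\eps_2\|X_y\|}{1-\eps_1\|X_y\|},\\
b(X,g)&=N\Big(\sqrt{pT_f}\,\|g\|_1+\kappa(X)\sqrt{pT_p}\,(1+\|g\|_1)\Big).
\end{align*}

\begin{theorem}\label{thm:closed}
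If $X$ is admissible and $X(\tilde H_1g-\tilde h)=0$, then
\begin{equation}\label{eq:closed}
\|\tilde Y_fg-\ypred\|\le b(X,g).
\end{equation}
In particular:

(a) If $\tilde d>0$, then $b_\raw:=b([\tilde H_1]_r^\dagger,\tilde H_1^\dagger\tilde h)$ satisfies
$$
\|\mathbf{\tilde y_{pred}}-\ypred\|\le b_\raw\le b_\raw^{\rm old}.
$$

(b) If $\hat d>0$, then $b_\svd:=b(\hat H_1^\dagger,\hat H_1^\dagger\tilde h)$ satisfies
$$
\|\mathbf{\hat y_{pred}}-\ypred\|\le b_\svd\le b_\svd^{\rm old}.
$$
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:closed}.
\end{proof}

\subsection{Upper bounds by linear programming}
Theorem~\ref{thm:closed} does not use the fact that overlapping windows share noise samples, or that most noise sequences are incompatible with the data. The next construction uses both.

Assume $s>\eps_1$ and take $X=\Xoe$. A \emph{box} $(\bar K,R)$ is the set of matrices $K'$ with $|K'-\bar K|\le R$. Given a box, consider the unknowns
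$$
\Theta'=[\Theta'_u\ K'],\qquad y_d'(0),\dots,y'_d(L),\qquad \by'_\on,
$$
and let $\by_0',\dots,\by'_M$ be the windows of $y_d'$. Impose the following linear constraints.
\begin{enumerate}
\item[(C1)] $|y_d'(t)-\tilde y_d(t)|\le N\mathbf 1$ for $t<L$, and $|\by_\on'^{\,p}-\mathbf{\tilde y_{ini}}|\le N\mathbf 1$.
\item[(C2)] $\Theta'=\Theta'\tilde H_1X$ and $|K'-\bar K|\le R$.
\item[(C3)] The last $m$ columns of $\Theta'_u$ vanish in their first $p(T-1)$ rows.
\item[(C4)] For every $j\in\cJ$,
$$
\big|\by_j'-\Theta'\tilde h_j-\bar K(\by_j'^{\,p}-\tilde\by_j^p)\big|\le NR\mathbf 1.
$$
\end{enumerate}
Start from the center $\bar K_0=\tilde\cH_yX_y$ and the matrix $R_0$ whose entries all equal
$$
\alpha_0=\frac{\eps_1\|\bar K_0\|+\sqrt M\,N}{s-\eps_1}.
$$
For $k=0,1,\dots$, let $\cF_k$ be the feasible set of (C1)--(C4) for the box $(\bar K_k,R_k)$. Let $(\bar K_{k+1},R_{k+1})$ be the smallest box that contains the component $K'$ of every point of $\cF_k$. It is found by $2p^2TT_p$ linear programs. Finally, let $\cP_k$ be the projection of $\cF_k$ onto the future online output $\by_\on'^{\,f}$, and put
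$$
E_k(z)=\max_{y\in\cP_k}\|z-y\|_q.
$$

\begin{theorem}\label{thm:valid}
Suppose $s>\eps_1$. Then each $\cP_k$ is a bounded polytope, and
$\ypred\in\cY(N)\subseteq\cP_{k+1}\subseteq\cP_k$. Hence, for every $z$ and $k$,
$$
\|z-\ypred\|_q\le E^*(z,N)\le E_k(z).
$$
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:valid}.
\end{proof}

\subsection{Asymptotic exactness}
To describe how the constants depend on the experiment, let $\Lambda$ be any number with
\begin{equation}\label{eq:Lambda}
\max_{j\in\cJ}\|\psi_j\|\le\Lambda,\quad
\sigma_r(\Psi)\ge\frac{\sqrt M}{\Lambda},\quad
\sum_{t=0}^{L}\|A^t\|\le\Lambda.
\end{equation}
Every experiment that satisfies \eqref{eq:standing} has such a $\Lambda$, whether or not the system is stable. A single $\Lambda$ serves for all $L$ if $A$ is Schur stable, the inputs and initial states are bounded, and $\Psi\Psi^\top/M$ is uniformly positive definite.

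Write $(e,\delta)=N(\bar e,\bar\delta)$ and call $(\bar e,\bar\delta)$ the \emph{noise pattern}. Some statements use the following model.
\begin{enumerate}
\item[(R)] The inputs and initial states are deterministic. The entries of the pattern are i.i.d.\ with mean zero and a density $f$ on $[-1,1]$ that satisfies $0<f_-\le f\le f_+<\infty$.
\end{enumerate}

\begin{theorem}\label{thm:tight}
(a) There are $c,N_0>0$, depending only on $\theta,T_p,T_f,\Lambda$, such that for every $N\le N_0$ and every noise realization we have $s>\eps_1$ and
$$
\cP_0\subseteq\cY(N+cN^2)+cN^2\mathbb B.
$$
Consequently, for every $z$,
$$
E^*(z,N)\le E_0(z)\le E^*(z,N+cN^2)+cN^2.
$$

(b) Assume (R) and let $\beta\in(0,1)$. There are $c,N_0>0$, depending only on $\theta,T_p,T_f,\Lambda,f,\beta$, such that the following holds with probability at least $1-\beta$. For all $N\le N_0$ and all $k\ge0$,
\begin{equation}\label{eq:sets}
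\cY(N)\subseteq\cP_k\subseteq\cY(N)+cN^2\big(2^{-k}+L^{-1}\big)\mathbb B.
\end{equation}
Consequently, for every $z$,
\begin{equation}\label{eq:additive}
0\le E_k(z)-E^*(z,N)\le cN^2\big(2^{-k}+L^{-1}\big).
\end{equation}
If $A^{T_p}\ne0$, then also
\begin{equation}\label{eq:ratio}
1\le\frac{E_k(z)}{E^*(z,N)}\le1+cN\big(2^{-k}+L^{-1}\big).
\end{equation}
\end{theorem}
\begin{proof}
Given in Sections~\ref{pf:aux}--\ref{pf:tight}.
\end{proof}

With $k=\lceil\log_2L\rceil$, the gap in \eqref{eq:additive} is at most $2cN^2/L$ and the ratio in \eqref{eq:ratio} is at most $1+2cN/L$. No guaranteed bound that uses the same information can improve on $E_k$ by more. The estimates hold for all $z$ simultaneously, so $z$ may be any function of the data, such as $\mathbf{\tilde y_{pred}}$ or $\mathbf{\hat y_{pred}}$.

\begin{remark}
The constants $c$ and $N_0$ depend on the unknown system. They and the model (R) enter only the analysis of tightness. The validity of $E_k$ rests on the test $s>\eps_1$ alone.
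\end{remark}

\begin{remark}
Optimality refers to entrywise noise bounds and to the prior information \eqref{eq:standing}. This is the information used by \eqref{eq:old1} and \eqref{eq:old2}. If more is known, for example a Euclidean bound $N$ on each noise sample, then Theorems~\ref{thm:closed} and~\ref{thm:valid} still hold, but the smallest valid bound may be below \eqref{eq:Estar}.
\end{remark}

\section{Analysis of the bounds}\label{sec:analysis}
The comparisons in this section are analytical. We report no simulations.

{\bf Linear decay without a rank restriction:}
Let $Q$ be the orthogonal projector onto $\ker H_1$. Put $\bar\Delta_1=\Delta_1/N$, and let $\varsigma\ge0$ be the square root of the smallest eigenvalue of $\bar\Delta_1Q\bar\Delta_1^\top$. This number depends on the pattern but not on $N$.

\begin{theorem}\label{thm:rate}
There are $c,N_0>0$, depending only on $\theta,T_p,T_f,\Lambda$, such that for $N\le N_0$ we have $\tilde d,\hat d>0$ and:

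(a) $b_\svd\le cN$. If $\rank\tilde H_1=r$, then also $b_\raw\le cN$.

(b) If $\varsigma>0$, then $b_\raw\le cN(1+\sqrt M/\varsigma)$.

\noindent If $M\ge r+pT_p$, then $\varsigma>0$ for Lebesgue-almost every pattern. Under (R), with $v$ the variance of $f$, we have $\varsigma^2\ge vM/2$ with probability at least
$1-\big(16(pT_p/v)^2+4pT_pr\big)/M$.
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:rate}.
\end{proof}

Suppose that $pT_p>n$ and $\varsigma>0$. Then $\tilde H_1$ has full row rank, which exceeds $r$, so $\|\tilde H_1^\dagger\|\ge1/\eps_1$. As noted in \cite{kmo}, the earlier bound then blows up:
$$
b_\raw^{\rm old}\ge\sqrt2\,\|Y_f\|_F\|h\|/\eps_1.
$$
For such a pattern, with $Y_f\neq0$ and $h\ne0$, we obtain $b_\raw/b_\raw^{\rm old}=O(N^2)$.

{\bf Sharpness of the signal-to-noise condition:}
The hypothesis $s>\eps_1$ cannot be relaxed to $s\ge\eps_1$ by any method. Take $m=p=n=1$ and $M>T$. Let $u_d(t)=1-1/M$ if $M$ divides $t$, and $u_d(t)=-1/M$ otherwise. Then $\cH_u$ has full row rank and $\cH_u\mathbf 1=0$. Let every measured output equal $N$, so that $s=\eps_1$.

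For $a>1$, consider the system $(A,B,C,D)=(a,0,1,0)$ with offline initial state $Na^{-L}$ and online initial state $Na^{1-T_p}$. At the measured times its outputs lie in $(0,N]$. It satisfies \eqref{eq:standing}, because $(1,a,\dots,a^{M-1})$ is not orthogonal to $\mathbf 1$ and so lies outside the row space of $\cH_u$. It is therefore an explanation, and its first future output is $Na$. Letting $a\to\infty$ gives $E^*(z,N)=\infty$ for every $z$.

{\bf Computational cost:}
For fixed dimensions and horizons, each linear program has $O(L)$ variables and constraints. Reaching $k=\lceil\log_2L\rceil$ takes $O(\log L)$ of them. One more program gives the support function of $\cP_k$ in a chosen direction, which is what a linear output constraint requires. For $q=\infty$, evaluating $E_k(z)$ takes $2pT_f$ programs. For $q=2$, support values on a net of directions give an upper bound within a factor $1+\zeta$ of $E_k(z)$. The size of the net is polynomial in $1/\zeta$ for fixed $pT_f$, but exponential in $pT_f$.

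{\bf A nearly optimal predictor:}
Let $q=\infty$, and let $z_k$ be the center of the smallest box that contains $\cP_k$. This point minimizes $E_k$. Whenever \eqref{eq:ratio} holds, it follows that
$$
E_k(z_k)\le\big(1+cN(2^{-k}+L^{-1})\big)\inf_zE^*(z,N).
$$
So the guaranteed error of $z_k$ is within this factor of the best guarantee available to any predictor.

\section{Conclusions and Future Work}\label{sec:conclusion}
The bounds of \cite{kmo} can be replaced by closed-form bounds that are never larger and that, for generic noise and enough data, decay linearly without a rank restriction. Linear programs on the same data come close to the smallest valid bound. For small noise that satisfies (R), the remaining gap is $O(N^2/L)$ with any prescribed confidence. We have not proved tightness over the whole range $s>\eps_1$, nor tightness at the unchanged noise level for arbitrary noise. These questions, noisy inputs, and a numerical study of the constants remain for future work.

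\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:theta}}\label{pf:theta}
Since $\|X_y\Delta_1\|<1$, we may define $X_0=(I-X_y\Delta_1)^{-1}X$, as in \cite{nashed}. From $XH_1=X\tilde H_1-X_y\Delta_1$ we get $XH_1X=(I-X_y\Delta_1)X$, that is, $X_0H_1X=X$.

Thus $X_0H_1$ has rank at most $r$ and fixes the $r$-dimensional space $\range X$ pointwise. It is therefore a projector of rank $r$. Its kernel contains $\ker H_1=\ker\cH$ and has the same dimension, so the two are equal. Hence $\cH X_0H_1=\cH$.

Put $\Theta=\cH_yX_0$. Then $\Theta H_1=\cH_y$. This gives the first claim, since every trajectory lies in $\range\cH$. Equation \eqref{eq:th1} follows from $X\tilde H_1X=X$. Its last $pT_p$ columns read
\begin{equation}\label{eq:K}
K=\Theta\tilde H_1X_y=(\cH_y+K\Delta_1)X_y,
\end{equation}
which is \eqref{eq:th2}.

\subsection{Proof of Lemma \ref{lem:X}}\label{pf:X}
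Let $V$ consist of the $r$ leading right singular vectors of $\tilde\cH$. Then $\hat H_1=\tilde H_1VV^\top$ and $\hat Y_f=\tilde Y_fVV^\top$, so $\sigma_r(\hat H_1)\le\sigma_r(\tilde H_1)$. Since $\range\hat H_1^\dagger\subseteq\range V$, we have $\tilde H_1\hat H_1^\dagger=\hat H_1\hat H_1^\dagger$ and $\tilde Y_f\hat H_1^\dagger=\hat Y_f\hat H_1^\dagger$. If $\hat d>0$, then $\hat H_1^\dagger$ has rank $r$ and norm $1/\sigma_r(\hat H_1)<1/\eps_1$, so it is admissible. The claim for $[\tilde H_1]_r^\dagger$ follows directly from the SVD of $\tilde H_1$.

In $\tilde Y_p=\tilde Y_p\cH_u^\dagger\cH_u+\tilde Y_p\Pi$, replace the last term by $[\tilde Y_p\Pi]_{n-1}$. This changes $\tilde H_1$ by a matrix of norm $s$ and leaves a matrix of rank at most $r-1$. Hence $\sigma_r(\tilde H_1)\le s$.

Finally, let $X=\Xoe$ and $s>\eps_1$. Then $\|X_y\|=1/s$ and $\Pi X_y=X_y$. It follows that
\begin{align*}
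\cH_uX_y&=0,& X_y\tilde Y_pX_y&=X_y,\\
\cH_uX_u&=I,& X_y\tilde Y_pX_u&=0.
\end{align*}
Since $X\tilde H_1=X_u\cH_u+X_y\tilde Y_p$, we get $X\tilde H_1X=X$. Also, $\cH_uX=[I\ 0]$ gives $\rank X=mT+\rank X_y=r$.

\subsection{Proof of Theorem \ref{thm:closed}}\label{pf:closed}
Write $\kappa=\kappa(X)$, and let $\Theta_f$ and $K_f$ be the last $pT_f$ rows of $\Theta$ and $K$. By \eqref{eq:th2},
$$
\|K_f\|\le\|\tilde Y_fX_y\|+(\eps_1\|K_f\|+\eps_2)\|X_y\|,
$$
so $\|K_f\|\le\kappa$. By \eqref{eq:th1}, $\Theta(\tilde H_1g-\tilde h)=0$. Therefore
\begin{align*}
\tilde Y_fg-\ypred&=\Delta_2g+\Theta_f(H_1g-h)\\
&=\Delta_2g+K_f(\delta-\Delta_1g).
\end{align*}
Every entry of $\Delta g$ is at most $N\|g\|_1$ in magnitude. This proves \eqref{eq:closed}. Both pairs $(X,g)$ in (a) and (b) satisfy $X\tilde H_1g=X\tilde h$. By Lemma~\ref{lem:X}, $X$ is admissible and $\tilde Y_fg$ is the respective prediction.

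For the comparisons, let $d$ be $\tilde d$ in case (a) and $\hat d$ in case (b). Then $\|X_y\|\le\|X\|=1/(d+\eps_1)$, so $\kappa\le F/d$. Moreover,
\begin{align*}
\kappa&=\|\tilde Y_fX_y\|+(\eps_2+\eps_1\kappa)\|X_y\|\\
&\le\|\tilde Y_fX\|+\eps_2\|X\|+\eps_1F/d^2.
\end{align*}
Since $\|g\|_1\le\sqrt M\|g\|$, we have $b(X,g)\le(\eps_2+\kappa\eps_1)\|g\|+\kappa\eps_0$. Hence
\begin{align}
b(X,g)\le{}&\frac{\eps_1F}{d}\Big(\|g\|+\frac{\eps_0}{d}\Big)\nonumber\\
&+\eps_0\big(\|\tilde Y_fX\|+\eps_2\|X\|\big)+\eps_2\|g\|.\label{eq:compare}
\end{align}

In case (a), $\|g\|/d\le\max\{d^{-2},\|\tilde H_1^\dagger\|^2\}\|\tilde h\|$ and $\|X\|\le\|\tilde H_1^\dagger\|_F$. So each of the three terms of \eqref{eq:compare} is at most the corresponding term of \eqref{eq:old1}.

In case (b), $\|g\|\le\|\hat H_1^\dagger\|\|\tilde h\|\le\|\tilde h\|/d$. So the right side of \eqref{eq:compare} is at most
$$
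\eps_1F\chi/d^2+\eps_0\|\hat Y_f\hat H_1^\dagger\|+\eps_2\chi\|\hat H_1^\dagger\|\le b_\svd^{\rm old}.
$$

\subsection{Proof of Theorem \ref{thm:valid}}\label{pf:valid}
Take any explanation at level $N$. Since $X$ depends only on the measurements, Lemma~\ref{lem:theta} applies to this explanation. We use unprimed symbols for its quantities.

Let $\varrho$ be the norm of a row of $K-\bar K_0$. The same row of $K$ has norm at most $\|\bar K_0\|+\varrho$, and each row of $\Delta$ has norm at most $\sqrt MN$. So \eqref{eq:th2} gives
$$
s\varrho\le\eps_1(\|\bar K_0\|+\varrho)+\sqrt MN.
$$
Thus $\varrho\le\alpha_0$, and $K$ lies in the initial box.

Suppose that $K$ lies in the $k$-th box. We check that $(\Theta,y_d,\by_\on)\in\cF_k$. Constraints (C1) and (C2) are immediate. For (C3), apply Lemma~\ref{lem:theta} to the trajectories that start from the zero state and whose input is nonzero only at the last sample. For (C4), the identity $\by_j=\Theta h_j$ gives
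$$
\by_j-\Theta\tilde h_j-\bar K_k(\by_j^p-\tilde\by_j^p)=(K-\bar K_k)(\by_j^p-\tilde\by_j^p),
$$
which is bounded entrywise by $NR_k\mathbf 1$. So the point is feasible, and $K$ lies in the next box. By induction, $\cY(N)\subseteq\cP_k$ for all $k$.

By (C2) the boxes are nested, that is, $|\bar K_{k+1}-\bar K_k|+R_{k+1}\le R_k$. Together with (C1), this shows that (C4) for the box $k+1$ implies (C4) for the box $k$. Hence $\cF_{k+1}\subseteq\cF_k$.

Finally, on $\cF_0$, constraints (C1) and (C4) for $0\le j<M$ bound $\Theta'\tilde H_1$. Then (C2) bounds $\Theta'$, and (C4) bounds the remaining unknowns.

\subsection{Auxiliary estimates}\label{pf:aux}
From here on, $c$ and the constants in $O(\cdot)$ depend only on $\theta,T_p,T_f,\Lambda$, unless stated otherwise. They may change from line to line. They do not depend on $L$, $N$, $k$, the window, or the noise. We take $N\le N_0\le1$, where $N_0$ is small and has the same dependence.

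\begin{lemma}\label{lem:size}
We have $\sigma_r(\hat H_1)\ge2\eps_1$. The three matrices of Lemma~\ref{lem:X} satisfy $\|X\|\le c/\sqrt M$ and $\kappa(X)\le c$. For $X=\Xoe$, we also have $\alpha_0\le cN$ and $\|K\|\le c$.
\end{lemma}
\begin{proof}
By \eqref{eq:S} and \eqref{eq:Lambda}, $\sigma_r(H_1)\ge\sqrt M/c$, $\|\tilde\cH\|\le c\sqrt M$, and $\|\cH_u^\dagger\|\le\Lambda/\sqrt M$. Since $\cH$ has rank $r$, we have $\|[\tilde\cH]_r-\cH\|\le2\|\Delta\|\le c\sqrt MN$. For small $N$, Weyl's inequality gives $\sigma_r(\hat H_1)\ge\max\{\sqrt M/c,\,2\eps_1\}$. By Lemma~\ref{lem:X}, the same lower bound holds for $\sigma_r(\tilde H_1)$ and $s$. The bounds on $X$, $\kappa$, and $\alpha_0$ now follow from their definitions. Lastly, $\|\bar K_0\|\le c$ and $K$ lies in the initial box.
\end{proof}

A \emph{variation} is a triple $w=(\dot\theta,\dot x_0,\dot x_\on)$, where $\dot\theta=(\dot A,\dot B,\dot C,\dot D)$. We use the Euclidean norm of all entries. Along each of the two true trajectories, the \emph{linear response} to $w$ is given by
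\begin{equation}\label{eq:lin}
\begin{aligned}
\dot x(t+1)&=A\dot x(t)+\dot Ax(t)+\dot Bu(t),\\
\dot y(t)&=C\dot x(t)+\dot Cx(t)+\dot Du(t),
\end{aligned}
\end{equation}
started from $\dot x_0$ offline and from $\dot x_\on$ online. Let $\dot S$ be the derivative of $S$ in the direction $\dot\theta$. Differentiating \eqref{eq:S} gives
\begin{equation}\label{eq:linwin}
\dot\by_j=\cO_T\dot x_j+\dot S\psi_j,\qquad j\in\cJ.
\end{equation}
Define the subspace $\cG=\{\dot\theta:\range\dot S\subseteq\range\cO_T\}$. It depends only on $\theta$ and $T$.

\begin{lemma}\label{lem:taylor}
(a) If $\|w\|\le1/c$, then the system $\theta+\dot\theta$ with initial states $x_0+\dot x_0$ and $x_\on+\dot x_\on$ satisfies \eqref{eq:standing}. Its output windows are $\by_j+\dot\by_j+O(\|\dot\theta\|\|w\|)$, $j\in\cJ$.

(b) For every variation $w$ there is a variation of norm $O(\|w\|)$ that has the same $\dot\by_j$, $j\in\cJ$, and whose first component lies in $\cG^\perp$.
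\end{lemma}
\begin{proof}
(a) The true states and inputs are $O(1)$. Along either trajectory, the state deviation $\xi$ satisfies
$$
\xi(t+1)=A\xi(t)+\dot Ax(t)+\dot Bu(t)+\dot A\xi(t).
$$
By \eqref{eq:Lambda}, $\max_t\|\xi(t)\|\le c\|w\|+\Lambda\|\dot A\|\max_t\|\xi(t)\|$. So $\xi=O(\|w\|)$ when $\Lambda\|w\|\le1/2$. The difference $\xi-\dot x$ starts at zero and is driven by $\dot A\xi$, so it is $O(\|\dot\theta\|\|w\|)$. The output remainder $C(\xi-\dot x)+\dot C\xi$ has the same order. The matrix $\Psi$ changes by $O(\sqrt M\|w\|)$ and $\cO_{T_p}$ changes by $O(\|w\|)$, so both keep full rank.

(b) By linearity, it suffices to treat $w=(\dot\theta,0,0)$ with $\dot\theta\in\cG$. By \eqref{eq:linwin}, $\dot\by_j=\cO_T\zeta_j$ for some vectors $\zeta_j$, with $\zeta_0,\zeta_\on=O(\|\dot\theta\|)$. Consecutive offline windows overlap, so $\cO_{T-1}\zeta_{j+1}=\cO_{T-1}A\zeta_j$. Since $T-1\ge T_p$, this gives $\zeta_{j+1}=A\zeta_j$. Thus $(0,\zeta_0,\zeta_\on)$ has the same $\dot\by_j$.
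\end{proof}

\subsection{Feasible points are close to linear responses}
Let $\alpha_k$ be the largest entry of $R_k$. Since the boxes are nested, $\alpha_k\le\alpha_0\le cN$. In what follows, $X=\Xoe$, and $\Theta$ and $K$ belong to the true system.

\begin{lemma}\label{lem:real}
Let $(\Theta',y_d',\by_\on')\in\cF_k$ and put $\eta=N\alpha_k$. There is a variation $w=O(N)$ with $\dot\theta\in\cG^\perp$ such that
\begin{align}
\by_j'-\by_j&=\dot\by_j+O(\eta),\qquad j\in\cJ,\label{eq:real1}\\
\|K'-K\|&\le c(\|\dot\theta\|+\eta).\label{eq:real2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: a common representation of the windows.}
Put $\bv_j=\by_j'-\by_j$ and $\Xi=\Theta'-\Theta$. The true point is feasible as well. By (C1), $\bv_j^p=O(N)$ for all $j\in\cJ$, and $\bv_j=O(N)$ for $0\le j<M$. Subtract the two instances of (C4) and use $\bar K_k-K=O(\alpha_k)$. This gives
\begin{equation}\label{eq:Xi}
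\Xi\tilde h_j=\bv_j-K\bv_j^p+O(\eta),\qquad j\in\cJ.
\end{equation}
By (C2), $\Xi=\Xi\tilde H_1X$. Lemma~\ref{lem:size} then gives
\begin{equation}\label{eq:Xinorm}
\|\Xi\|\le c\max_{0\le j<M}\|\Xi\tilde h_j\|,
\end{equation}
and in particular $\Xi=O(N)$. Also, $\Xi(\tilde h_j-h_j)=(K'-K)(\tilde\by_j^p-\by_j^p)=O(\eta)$.

By \eqref{eq:K}, $K=\cH_yX_y(I-\Delta_1X_y)^{-1}$. Since $\cH_y=S\Psi$ and $\cH_uX_y=0$, we have $\range K\subseteq\range\cO_T$. So $K\bv_j^p=\cO_T\xi_j$ with $\xi_j=O(N)$. With $W=\Xi\Gamma=O(N)$, equation \eqref{eq:Xi} becomes
\begin{equation}\label{eq:rep}
\bv_j=\cO_T\xi_j+W\psi_j+O(\eta),\qquad j\in\cJ.
\end{equation}

Partition $W=[W_x\ W_0\ \cdots\ W_{T-1}]$ according to the state and the $T$ input samples in $\psi_j$. For an array with $T$ block rows of height $p$, let $\up$ delete the last block row and $\dn$ the first. The last input sample does not affect $\by_j^p$, so $W_{T-1}$ consists of the last $m$ columns of $\Theta_u'-\Theta_u$. By (C3),
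\begin{equation}\label{eq:causal}
W_{T-1}^\up=0.
\end{equation}

\emph{Step 2: normalization.}
Write $\cO=\cO_{T-1}$. This matrix is injective, $\cO_T^\up=\cO$, and $\cO_T^\dn=\cO A$. Define the linear map $\Omega(W)=[\Omega_x\ \Omega_0\ \cdots\ \Omega_{T-1}]$ by
\begin{gather*}
\Omega_x=W_x^\dn-W_x^\up A,\qquad \Omega_0=W_0^\dn-W_x^\up B,\\
\Omega_i=W_i^\dn-W_{i-1}^\up\quad(1\le i<T).
\end{gather*}
For $i=T-1,\dots,1$, in this order, do the following. Compute $G=\cO^\dagger\Omega_i$ from the current $W$. Add $\cO_TG$ to $W_{i-1}$. Subtract $G\bu_j(i-1)$ from each $\xi_j$, where $\bu_j(0),\dots,\bu_j(T-1)$ are the samples in $\bu_j$.

Each operation preserves \eqref{eq:rep}, \eqref{eq:causal}, and the estimates $W,\xi_j=O(N)$. It makes $\cO^\dagger\Omega_i$ zero and leaves $\Omega_{i+1},\dots,\Omega_{T-1}$ unchanged. We may therefore assume that
\begin{equation}\label{eq:normal}
\cO^\dagger\Omega_i=0,\qquad 1\le i<T.
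\end{equation}

\emph{Step 3: shift invariance.}
For $0\le j<M$ we have $\bv_{j+1}^\up=\bv_j^\dn$. Insert \eqref{eq:rep} and $x_{j+1}=Ax_j+Bu_d(j)$. The sample $u_d(j+T)$ drops out by \eqref{eq:causal}, and we obtain
\begin{equation}\label{eq:shift}
\cO(\xi_{j+1}-A\xi_j)=\Omega(W)\psi_j+O(\eta).
\end{equation}
Hence $\|(I-\cO\cO^\dagger)\Omega(W)\Psi\|\le c\sqrt M\eta$. By \eqref{eq:Lambda}, $(I-\cO\cO^\dagger)\Omega(W)=O(\eta)$.

Put $\dot A=\cO^\dagger\Omega_x$ and $\dot B=\cO^\dagger\Omega_0$, and let $\dot C$ and $\dot D$ be the top blocks of $W_x$ and $W_0$. All four are $O(N)$. By \eqref{eq:normal},
\begin{equation}\label{eq:Omega}
\Omega(W)=\cO[\dot A\ \ \dot B\ \ 0\ \cdots\ 0]+O(\eta).
\end{equation}
Multiplying \eqref{eq:shift} by $\cO^\dagger$ gives
$$
\xi_{j+1}=A\xi_j+\dot Ax_j+\dot Bu_d(j)+O(\eta).
$$
Choose $\dot x_0=\xi_0$ and $\dot x_\on=\xi_\on$. Comparing with \eqref{eq:lin} and using \eqref{eq:Lambda}, we get $\xi_j=\dot x_j+O(\eta)$ for all $j\in\cJ$.

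\emph{Step 4: identification of $W$.}
Partition $S$ like $W$. For every system, $S_x^\dn=S_x^\up A$, $S_0^\dn=S_x^\up B$, $S_i^\dn=S_{i-1}^\up$ for $i\geq1$, and $S_{T-1}^\up=0$. The top blocks of $S_x$ and $S_0$ are $C$ and $D$. Differentiating these identities gives $\Omega(\dot S)=\cO[\dot A\ \dot B\ 0\cdots0]$.

So $Z=W-\dot S$ satisfies $\Omega(Z)=O(\eta)$ by \eqref{eq:Omega}. Also $Z_{T-1}^\up=0$, and the top blocks of $Z_x$ and $Z_0$ vanish. The relations $Z_x^\dn=Z_x^\up A+O(\eta)$ and $Z_0^\dn=Z_x^\up B+O(\eta)$, read from the top block down, give $Z_x,Z_0=O(\eta)$. The remaining relations say that $[Z_0\cdots Z_{T-1}]$ is constant along its block diagonals up to $O(\eta)$. Each diagonal meets either $Z_0$ or $Z_{T-1}^\up$. Hence $Z=O(\eta)$.

Now \eqref{eq:rep} and \eqref{eq:linwin} give \eqref{eq:real1}. By Lemma~\ref{lem:taylor}(b), we may replace $w$ by a variation of size $O(N)$ with $\dot\theta\in\cG^\perp$, without changing \eqref{eq:real1}.

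\emph{Step 5: the bound on $K'-K$.}
Lemma~\ref{lem:theta}, applied to trajectories with zero input, gives $K\cO_{T_p}=\cO_T$. By \eqref{eq:linwin}, the term in $\dot x_j$ therefore cancels in $\dot\by_j-K\dot\by_j^p$, and what remains is $O(\|\dot\theta\|)$. By \eqref{eq:real1} and \eqref{eq:Xi}, $\Xi\tilde h_j=O(\|\dot\theta\|+\eta)$. Then \eqref{eq:Xinorm} gives \eqref{eq:real2}.
\end{proof}

\subsection{The effect of random noise}
In the next lemma, and in the proof of Theorem~\ref{thm:tight}(b), constants may also depend on $f$ and $\beta$.

\begin{lemma}\label{lem:random}
Assume (R). There are a constant $\gamma\in(0,1)$ and an event of probability at least $1-\beta$, determined by the pattern alone, on which
\begin{equation}\label{eq:slack}
|\bar e(t)|\le(1-\gamma/L)\mathbf 1\ \ (t<L),\qquad|\bar\delta|\le(1-\gamma)\mathbf 1,
\end{equation}
and on which, for all $N\le N_0$ and all $k$, every variation provided by Lemma~\ref{lem:real} satisfies
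\begin{equation}\label{eq:thetadot}
\|\dot\theta\|\le c(\eta+N/L).
\end{equation}
\end{lemma}
\begin{proof}
By a union bound, \eqref{eq:slack} fails with probability at most $2f_+\gamma p(1+T_p)$. Choose $\gamma$ so that this is at most $\beta/2$.

Let $J(t)\omega$ be the offline output $\dot y(t)$ in \eqref{eq:lin} for the variation $(\omega,0,0)$. Let $J_i(t)$ be the $i$-th row of $J(t)$. These rows are deterministic, and by \eqref{eq:Lambda} their norms are at most a constant $a_1$.

The map $\omega\mapsto(I-\cO_T\cO_T^\dagger)\dot S$, with $\dot S$ taken in the direction $\omega$, is injective on $\cG^\perp$. So for a unit vector $\omega\in\cG^\perp$, \eqref{eq:linwin} and \eqref{eq:Lambda} give
$$
T\sum_{t<L}\|J(t)\omega\|^2\ge\|(I-\cO_T\cO_T^\dagger)\dot S\Psi\|_F^2\ge M/c.
$$
Since $L\le TM$, the mean of $|J_i(t)\omega|^2$ over the $pL$ pairs $(t,i)$ is at least $2a_0^2$ for a constant $a_0>0$. Put $\mu=a_0^2/(2a_1^2)$. Then $|J_i(t)\omega|\ge a_0$ for at least a fraction $2\mu$ of the pairs. By \eqref{eq:Lambda}, $\|A^t\|>\Lambda/(\mu L)$ for at most a fraction $\mu$ of them. So at least $\mu pL$ pairs satisfy
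$$
|J_i(t)\omega|\ge a_0,\qquad\|A^t\|\le\Lambda/(\mu L).
$$

Fix $\lambda>0$. Call such a pair a \emph{witness} for $\omega$ if $\epsilon\,\bar e_i(t)\le-1+\lambda/L$, where $\epsilon$ is the sign of $J_i(t)\omega$. If $\lambda\le2L$, these events are independent and each has probability at least $f_-\lambda/L$. If $\lambda>2L$, they are certain. In both cases, $\omega$ has no witness with probability at most $\exp(-f_-\lambda\mu p)$.

Take a finite net of mesh $a_0/(2a_1)$ in the unit sphere of $\cG^\perp$. Its size is bounded by a constant. For a large enough constant $\lambda$, every net point has a witness with probability at least $1-\beta/2$. This event, intersected with \eqref{eq:slack}, is the event of the lemma.

Now let $w$ come from Lemma~\ref{lem:real}, with $\dot\theta\ne0$. Let $(t,i)$, with sign $\epsilon$, be a witness for the net point closest to $\dot\theta/\|\dot\theta\|$. Then $\epsilon J_i(t)\dot\theta\ge a_0\|\dot\theta\|/2$. The offline linear response is $J(t)\dot\theta+CA^t\dot x_0$, and $\dot x_0=O(N)$. So \eqref{eq:real1} gives
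$$
\epsilon\,(y_d'(t)-y_d(t))_i\ge a_0\|\dot\theta\|/2-cN/L-c\eta.
$$
By (C1), the left side is at most $N+\epsilon\,e_i(t)\le\lambda N/L$. This proves \eqref{eq:thetadot}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}\label{pf:tight}
Lemmas~\ref{lem:X} and~\ref{lem:size} give $s>\eps_1$, so Theorem~\ref{thm:valid} applies.

\emph{Part (a).} Take a point of $\cF_0$ and the variation $w=O(N)$ from Lemma~\ref{lem:real}. Here $\eta=O(N^2)$. By Lemma~\ref{lem:taylor}(a), the perturbed system satisfies \eqref{eq:standing} and has output windows $\by_j'+O(N^2)$. By (C1), it is an explanation at level $N+cN^2$. Its future online output is within $cN^2$ of $\by_\on'^{\,f}$. This proves the inclusion, and the bound on $E_0$ follows from the triangle inequality.

\emph{Part (b).} We work on the event of Lemma~\ref{lem:random}.

\emph{Step 1: the boxes contract.} By \eqref{eq:real2} and \eqref{eq:thetadot}, every point of $\cF_k$ has $\|K'-K\|\le c(N\alpha_k+N/L)$. For small $N_0$ this gives $\alpha_{k+1}\le\alpha_k/2+cN/L$. Hence
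$$
\alpha_k\le cN(2^{-k}+L^{-1}).
$$
Fix $k$ and put $\rho=N^2(2^{-k}+L^{-1})$. Take a point of $\cF_k$ and its variation $w$. Then
\begin{equation}\label{eq:rho}
\eta\le c\rho,\quad\|\dot\theta\|\le c(\rho+N/L),\quad\|\dot\theta\|\|w\|\le c\rho.
\end{equation}

The system obtained from $w$ may violate the noise bounds slightly, so we move it toward the true system. For $\tau,\nu\in[0,1]$, apply Lemma~\ref{lem:taylor}(a) to the variation
$$
(\tau\dot\theta,\ \tau\dot x_0,\ (1-\nu)\dot x_\on).
$$
The resulting system satisfies \eqref{eq:standing}. Denote its outputs by $y_d''$ and $\by_\on''$.

\emph{Step 2: the offline constraints.} By \eqref{eq:real1} and \eqref{eq:rho},
$$
y_d''(t)=\tau y_d'(t)+(1-\tau)y_d(t)+O(\tau\rho).
$$
By (C1) and \eqref{eq:slack}, for $t<L$,
$$
\|y_d''(t)-\tilde y_d(t)\|_\infty\le N-(1-\tau)\gamma N/L+c_1\tau\rho,
$$
where $c_1>0$ is a constant independent of $\tau$ and $\nu$. The right side is at most $N$ whenever
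$$
\tau\le\tau_0:=\frac{\gamma N/L}{c_1\rho+\gamma N/L}.
$$
Take $\tau=(1-\nu)\tau_0$. Although $\tau_0$ may be far from one, the second estimate in \eqref{eq:rho} shows that this factor changes the model very little:
\begin{equation}\label{eq:shrink}
(1-\tau_0)\|\dot\theta\|\le\frac{c_1\rho\cdot c(\rho+N/L)}{c_1\rho+\gamma N/L}=O(\rho).
\end{equation}

\emph{Step 3: the online constraints.} The online linear response to the scaled variation is
$$
(1-\nu)(\cO_T\dot x_\on+\tau_0\dot S\psi_\on)=(1-\nu)\dot\by_\on+O(\rho),
$$
by \eqref{eq:shrink}. With Lemma~\ref{lem:taylor}(a), \eqref{eq:real1}, and \eqref{eq:rho}, this gives
\begin{equation}\label{eq:online}
\|\by_\on''-(1-\nu)\by_\on'-\nu\by_\on\|\le c_2\rho,
\end{equation}
where $c_2$ is a constant independent of $\nu$. By (C1) and \eqref{eq:slack},
$$
\|\by_\on''^{\,p}-\mathbf{\tilde y_{ini}}\|_\infty\le N-\nu\gamma N+c_2\rho.
$$
Choose $\nu=c_2\rho/(\gamma N)$. Since $\rho\le2N^2$, we have $\nu\le1$ for small $N_0$. The system is now an explanation at level $N$.

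By \eqref{eq:real1} and \eqref{eq:linwin}, $\by_\on'-\by_\on=O(N)$. So \eqref{eq:online} gives $\by_\on''-\by_\on'=O(\nu N+\rho)=O(\rho)$. This proves \eqref{eq:sets}, and \eqref{eq:additive} follows.

\emph{Step 4: the ratio.} Suppose $A^{T_p}\ne0$. Then $CA^{T_p}\neq0$, since otherwise $\cO_{T_p}A^{T_p}=0$, which contradicts the injectivity of $\cO_{T_p}$. Fix $\xi$ with $CA^{T_p}\xi\ne0$ and $\|\cO_{T_p}\xi\|_\infty=1$. By \eqref{eq:slack}, the true system remains an explanation at level $N$ when its online initial state is changed to $x_\on\pm\gamma N\xi$. The two future outputs differ by $2\gamma N\cO_{T_f}A^{T_p}\xi$. Hence $E^*(z,N)\ge N/c$ for every $z$. Dividing \eqref{eq:additive} by $E^*(z,N)$ gives \eqref{eq:ratio}.

\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}
By Lemmas~\ref{lem:X} and~\ref{lem:size}, we have $\tilde d,\hat d>0$, and both bounds satisfy $b(X,g)\le cN(1+\sqrt M\|g\|)$. In the two cases of (a), $g=X\tilde h=O(1/\sqrt M)$. This proves (a).

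For (b), put $g^*=H_1^\dagger h=O(1/\sqrt M)$ and
$$
g_1=(\Delta_1Q)^\dagger(\delta-\Delta_1g^*).
$$
Then $g_1\in\ker H_1$. Since $\Delta_1Q$ has full row rank, $\Delta_1g_1=\delta-\Delta_1g^*$. Hence $\tilde H_1(g^*+g_1)=\tilde h$. The vector $\tilde H_1^\dagger\tilde h$ is the solution of least norm, so
$$
\|\tilde H_1^\dagger\tilde h\|\le\|g^*\|+\frac{\eps_0+\eps_1\|g^*\|}{N\varsigma}\le\frac c{\sqrt M}+\frac c\varsigma.
$$
This proves (b).

Put $n_p=pT_p$ and suppose $M\ge r+n_p$. The function $\det(\bar\Delta_1Q\bar\Delta_1^\top)$ is a polynomial in $\bar e$, so it suffices to show that it is not identically zero. Let $\phi_l(z)=(1,z,\dots,z^{l-1})^\top$. Take $\bar e(t)=\sum_{i=1}^{n_p}z_i^ta_i$ with $z_i\in\mathbb R$ and $a_i\in\mathbb R^p$. Then
$$
\bar\Delta_1Q=\sum_{i=1}^{n_p}\big(\phi_{T_p}(z_i)\otimes a_i\big)\big(Q\phi_M(z_i)\big)^\top.
$$
The vectors $\phi_{T_p}(z)\otimes a$ span $\mathbb R^{n_p}$. The vectors $Q\phi_M(z)$ span $\ker H_1$, which has dimension at least $n_p$. So the Gram determinants of the two families in the sum are nonzero polynomials in the $(z_i,a_i)$. At a point where neither vanishes, $\bar\Delta_1Q$ has rank $n_p$, as required.

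Finally, assume (R). Each entry of $\bar\Delta_1\bar\Delta_1^\top-vMI$ is a sum of $M$ uncorrelated centered terms of variance at most one. Off the diagonal, this holds because each term is a product of two distinct noise variables and no pair occurs twice. Therefore
$$
\mathbb E\|\bar\Delta_1\bar\Delta_1^\top-vMI\|_F^2\le n_p^2M.
$$
Each row of $\bar\Delta_1$ has covariance $vI$, and $I-Q$ is a deterministic projector of rank $r$. So $\mathbb E\|\bar\Delta_1(I-Q)\|_F^2=vn_pr$. By Markov's inequality, outside an event of probability at most $(16n_p^2/v^2+4n_pr)/M$, both $\|\bar\Delta_1\bar\Delta_1^\top-vMI\|$ and $\|\bar\Delta_1(I-Q)\|^2$ are at most $vM/4$. The identity
$$
\bar\Delta_1Q\bar\Delta_1^\top=\bar\Delta_1\bar\Delta_1^\top-\bar\Delta_1(I-Q)\bar\Delta_1^\top
$$
then gives $\varsigma^2\ge vM/2$.

\end{document}
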